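\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SC}{\mathrm{C}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\title{Uncertainty in Routing Networks: A Short Proof of Two Comparison Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-atomic routing games with affine costs in which users multiply the congestion term of each cost by a factor $r$. Sekar, Zheng, Ratliff, and Zhang proved that a factor shared by all users cannot raise the equilibrium social cost if it lies in $[1,2]$, and cannot lower it if it lies in $[0,1]$. They also proved that, on serially linearly independent networks with one source and one destination, the first conclusion survives when only part of the population applies the factor. We derive both theorems from one inequality among three numbers. For the first theorem, it is applied to the difference of the two equilibria, and for the second, to each cycle of that difference. The proof is self-contained and needs neither a potential function nor an induction on the network. On these networks it covers any finite number of user types, provided that their factors all lie in $[1,2]$ or all lie in $[0,1]$.
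\end{abstract}

\begin{IEEEkeywords}
Selfish Routing, Uncertainty, Nash Equilibrium, Linearly Independent Networks
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{T}{he} users of a congested network choose routes according to the costs they perceive, while the performance of the network depends on the costs they actually incur. A gap between the two is not necessarily harmful. For example, a commuter who exaggerates the delay due to traffic behaves as though she accounted for some of the delay that she imposes on other drivers.

Sekar, Zheng, Ratliff, and Zhang~\cite{sekar} made this effect precise. In their model, an edge carrying flow $x$ has true cost $a_ex+b_e$, and users of type $\theta$ perceive it as $r_\theta a_ex+b_e$. Their main conclusion is that moderate over-estimation does not raise the social cost at equilibrium. They prove it for a common factor on any network~\cite[Theorem~1]{sekar}. With considerably more work, they prove it for a mixture of certain and uncertain users on a \emph{serially linearly independent} (SLI) network~\cite[Theorem~4]{sekar}.

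We address two questions: (i) \emph{do the two theorems have a common short proof}, and (ii) \emph{what does the network topology contribute?} Both follow from one sign comparison. The topology ensures that the difference of two equilibria splits into exchanges between a path used in one and a path used in the other.

\subsection{Contributions}
Let $\vx$ be an equilibrium under the perceived costs, $\vy$ an equilibrium under the true costs, and $\SC$ the true social cost. For affine costs, we prove the following.
\begin{enumerate}
\item[(a)] On any multi-commodity network in which all types share a factor $r$, we have $\SC(\vx)\le\SC(\vy)$ if $r\in[1,2]$, and $\SC(\vx)\ge\SC(\vy)$ if $r\in[0,1]$ (Theorem~\ref{thm:common}). This is~\cite[Theorem~1]{sekar}.
\item[(b)] On an SLI network in which all types share a source and a destination, we have $\SC(\vx)\le\SC(\vy)$ if every $r_\theta\in[1,2]$, and $\SC(\vx)\ge\SC(\vy)$ if every $r_\theta\in[0,1]$ (Theorem~\ref{thm:sli}). The case of two types with factors $1$ and $r\in[1,2]$ is~\cite[Theorem~4]{sekar}.
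\end{enumerate}
The proofs use two elementary lemmas, both established here from the definitions. They also identify the cases of equality and extend to costs $a_ex^d+b_e$ of a common degree $d\ge1$. For completeness, we include the price of anarchy bound~\cite[Theorem~2]{sekar}. We do not revisit the separate result on the cost borne by the certain users~\cite[Theorem~3]{sekar}.

\subsection{Comparison with Other Proofs}
The original proof of (a) compares two potential functions and then relates them to the social cost. It is already fairly short, and the main saving here concerns (b). The proof of the two-type case in~\cite{sekar} rests on a \emph{path-wise domination} lemma, which says that the certain users place no more flow on any path than it carries in $\vy$. This lemma is proved by strengthening it to games with unequal demands and inducting over series and parallel compositions. The induction uses two results of Milchtaich~\cite{milchtaich}: a recursive description of linearly independent networks and a comparison lemma for series-parallel flows. Convexity and potential estimates then turn domination into a cost inequality. None of these steps is needed below. In particular, we never compare the flows of an individual type, which is why the number of types is immaterial.

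Later work treats the same model in the language of tolls or altruism, since $r=2$ corresponds to marginal social cost. Brown and Marden~\cite[Theorem~2]{brown} obtain the analogue of the first half of (b) for heterogeneous users and general convex costs, on parallel networks and their series compositions. They argue by gradually making the population homogeneous. For a mixture of selfish and fully altruistic users, Yi and Wei~\cite{yi} show that path-wise domination implies an improvement on any network, strict when the edge flows change. They verify domination for parallel links joined in series. A preprint of Hill and Brown~\cite{hill} states the improvement for all series-parallel networks, but the example in Section~\ref{sec:example} shows that it fails in that generality.

Our ingredients have precedents. The variational form of equilibrium~\cite{smith} and the decomposition of a circulation into cycles~\cite{amo} are classical. Lemma~\ref{lem:exchange} is a non-atomic form of the exchange property behind Fotakis's analysis of atomic games on linearly independent networks~\cite{fotakis}, which Fujishige \emph{et al.}~\cite{fujishige} explained through M-convexity. We claim no novelty for that property or for approaching it through cycles. Our contribution is the observation that the cost comparison holds for each exchange separately, for the same reason that it holds in (a).

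\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} treats arbitrary networks, and Section~\ref{sec:het} treats heterogeneous users on SLI networks. Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs of the two lemmas and of the polynomial extension.

\section{Model and Preliminaries}
\label{sec:model}
Let $G=(V,\E)$ be a finite network, directed or undirected, with parallel edges allowed. All paths are simple. Edge $e$ has true cost $C_e(x_e)=a_ex_e+b_e$, where $a_e,b_e\ge0$. Each type $\theta$ in a finite set $\T$ has a source $s_\theta$, a destination $t_\theta$, a mass $\mu_\theta>0$, and an uncertainty factor $r_\theta\ge0$.

A \emph{feasible flow} $\vx$ assigns to the $s_\theta$--$t_\theta$ paths masses $x_p^\theta\ge0$ that sum to $\mu_\theta$, for each $\theta$. We write
\[
\textstyle x_p=\sum_\theta x_p^\theta,\qquad x_e^\theta=\sum_{p\ni e}x_p^\theta,\qquad x_e=\sum_\theta x_e^\theta .
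\]
For two flows, $\vx-\vy$ always denotes the edge vector $(x_e-y_e)_{e\in\E}$. The edge incidence vector of a path $p$ is $\one_p$. Given an instance $\G$, we write $\G^1$ for the same instance with every factor set to $1$.

\subsection{Nash Equilibria}
\begin{defn}[Nash Equilibrium]
A feasible flow $\vx$ is an \emph{equilibrium} if every path $p$ with $x_p^\theta>0$ minimizes the perceived cost $\sum_{e\in p}(r_\theta a_ex_e+b_e)$ among all $s_\theta$--$t_\theta$ paths.
\end{defn}

With the perceived edge costs held fixed, each type has all of its mass on cheapest paths. Hence, for every feasible flow $\vw$ and every type $\theta$,
\begin{equation}
\textstyle\sum_{e}(r_\theta a_ex_e+b_e)(x_e^\theta-w_e^\theta)\le0 .
\label{eq:vi}
\end{equation}
Equilibria need not be unique, and our statements apply to all of them.

\subsection{Social Cost}
The \emph{social cost} of a flow is $\SC(\vx)=\sum_e x_eC_e(x_e)$. For two fixed flows $\vx,\vy$, define a linear function on $\mathbb{R}^{\E}$ by
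\[
\textstyle D(\vz)=\sum_e\big(a_e(x_e+y_e)+b_e\big)z_e .
\]
Factoring $x_e^2-y_e^2$ gives
\begin{equation}
\SC(\vx)-\SC(\vy)=D(\vx-\vy).
\label{eq:diff}
\end{equation}
We say that $\vz\in\mathbb{R}^{\E}$ is \emph{aligned} with $\vx-\vy$ if $z_e(x_e-y_e)>0$ whenever $z_e\ne0$.

\section{Main Results}
\label{sec:main}

\subsection{Effect of a Common Factor on Equilibrium Quality}
Both comparison theorems rely on the following lemma, which is proved in Appendix~\ref{app:sign}.

\begin{lemma}
\label{lem:sign}
Let $\vx,\vy$ be feasible flows, let $\vz$ be aligned with $\vx-\vy$, and suppose that
\begin{equation}
\textstyle\sum_e(ra_ex_e+b_e)z_e\;\le\;0\;\le\;\sum_e(a_ey_e+b_e)z_e .
\label{eq:two}
\end{equation}
Then $D(\vz)\le0$ if $1\le r\le2$, and $D(\vz)\ge0$ if $0\le r\le1$. In either case, $D(\vz)=0$ if and only if $a_ez_e=0$ for all $e$.
\end{lemma}

One may think of $\vz$ as a rerouting that leads from $\vy$ toward $\vx$. Condition~\eqref{eq:two} says that certain users at $\vy$ do not gain by making it, and that users with factor $r$ at $\vx$ do not gain by undoing it.

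\begin{theorem}
\label{thm:common}
Let $\G$ be a multi-commodity instance with $r_\theta=r$ for all $\theta$. Let $\vx$ and $\vy$ be equilibria of $\G$ and $\G^1$, respectively. Then:
\begin{enumerate}
\item $\SC(\vx)\le\SC(\vy)$ if $1\le r\le2$.
\item $\SC(\vx)\ge\SC(\vy)$ if $0\le r\le1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The vector $\vz=\vx-\vy$ is aligned with itself. Summing~\eqref{eq:vi} over the types, once for $\vx$ against $\vy$ and once for $\vy$ against $\vx$, gives the two halves of~\eqref{eq:two}. Now apply Lemma~\ref{lem:sign} and~\eqref{eq:diff}.
\end{IEEEproof}

\subsection{Price of Anarchy}
The next bound is not used elsewhere in this paper. Its proof condenses the one in~\cite{sekar}, which is a standard variational argument (cf.~\cite{correa}). Let $r_{\min}$ and $r_{\max}$ be the smallest and largest factors.

\begin{proposition}
If $r_{\max}^2<4r_{\min}$, then every equilibrium $\vx$ and feasible flow $\vw$ satisfy $\SC(\vx)\le4\,\SC(\vw)/(4r_{\min}-r_{\max}^2)$.
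\end{proposition}

\begin{IEEEproof}
Sum~\eqref{eq:vi} over the types and use $r_{\max}x_ew_e\le\frac14r_{\max}^2x_e^2+w_e^2$ to obtain
\begin{align*}
\textstyle\sum_e(r_{\min}a_ex_e+b_e)x_e
&\le\textstyle\sum_e(r_{\max}a_ex_e+b_e)w_e\\
&\le\textstyle\frac14r_{\max}^2\sum_ea_ex_e^2+\SC(\vw).
\end{align*}
The number $\kappa=r_{\min}-r_{\max}^2/4$ satisfies $0<\kappa\le r_{\max}-r_{\max}^2/4\le1$. Therefore $\kappa\,\SC(\vx)\le\SC(\vw)$.
\end{IEEEproof}

\subsection{Extension to Polynomial Costs}
As in~\cite[Proposition~2]{sekar}, the range of helpful factors grows with the degree of the costs. The required change to Lemma~\ref{lem:sign} is given in Appendix~\ref{app:poly}.

\begin{proposition}
\label{prop:poly}
Fix $d\ge1$, and let each edge have true cost $a_ex_e^d+b_e$ and perceived cost $r_\theta a_ex_e^d+b_e$. Then Theorem~\ref{thm:common}, and Theorem~\ref{thm:sli} below, hold with the upper limit $2$ replaced by $d+1$.
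\end{proposition}

\section{The Effect of Heterogeneous Factors}
\label{sec:het}
When the factors differ, summing~\eqref{eq:vi} no longer produces~\eqref{eq:two} with a single $r$. We therefore split $\vx-\vy$ into pieces and let each piece have its own $r$.

\subsection{Graph Topologies}
In this section, $G$ is undirected and all types travel from $s$ to $t$.

\begin{defn}[Linearly Independent~\cite{milchtaich}]
The network $G$ is \emph{linearly independent} if each $s$--$t$ path has a \emph{private edge}, that is, an edge lying on no other $s$--$t$ path.
\end{defn}

\begin{defn}[SLI~\cite{acemoglu}]
The network $G$ is \emph{serially linearly independent} if it is obtained from a finite sequence of disjoint linearly independent networks, called its \emph{blocks}, by identifying the destination of each with the source of the next.
\end{defn}

\subsection{Comparison of Equilibria on SLI Networks}
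The following lemma concerns flows only and makes no reference to costs or equilibria. It is proved in Appendix~\ref{app:exchange}.

\begin{lemma}
\label{lem:exchange}
Let $\vx,\vy$ be feasible flows on a linearly independent network. Then $\vx-\vy$ is a nonnegative combination of vectors $\one_p-\one_q$ that are aligned with $\vx-\vy$, where $p$ and $q$ are distinct $s$--$t$ paths.
\end{lemma}

Informally, $\vx-\vy$ splits into cycles, and each cycle is the difference of two paths.

\begin{theorem}
\label{thm:sli}
Let $\G$ be an instance on an SLI network in which all types travel from $s$ to $t$. Let $\vx$ and $\vy$ be equilibria of $\G$ and $\G^1$, respectively. Then:
\begin{enumerate}
\item $\SC(\vx)\le\SC(\vy)$ if $1\le r_\theta\le2$ for all $\theta$.
\item $\SC(\vx)\ge\SC(\vy)$ if $0\le r_\theta\le1$ for all $\theta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
An $s$--$t$ path consists of one freely chosen path in each block, and its cost is the sum of their costs. Thus an equilibrium restricts to an equilibrium on every block. The social cost also adds over blocks, so we may assume that $G$ is linearly independent.

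Let $\vz=\one_p-\one_q$ be one of the vectors from Lemma~\ref{lem:exchange}. Let $e$ and $f$ be private edges of $p$ and $q$, respectively. Then $z_e=1$ and $z_f=-1$, so alignment gives
\[
x_p=x_e>y_e\ge0,\qquad y_q=y_f>x_f\ge0 .
\]
Hence some type $\theta$ uses $p$ in $\vx$, and perceives it to be no more costly than $q$. Likewise, $q$ is used in $\vy$, where its true cost is at most that of $p$. These two statements are exactly~\eqref{eq:two} with $r=r_\theta$.

By Lemma~\ref{lem:sign}, $D(\vz)\le0$ in case~1 and $D(\vz)\ge0$ in case~2. Since $D$ is linear, the same holds for $D(\vx-\vy)=\SC(\vx)-\SC(\vy)$.
\end{IEEEproof}

\begin{remark}[Equality]
By the last assertion of Lemma~\ref{lem:sign}, equality holds in Theorem~\ref{thm:common} or Theorem~\ref{thm:sli} if and only if $a_e(x_e-y_e)=0$ for all $e$. Thus the comparison is strict as soon as uncertainty changes the true cost of any edge.
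\end{remark}

\subsection{Role of Private Edges: A Negative Example}
\label{sec:example}
Theorem~\ref{thm:sli} does not extend to all series-parallel networks. We use the network of~\cite[Fig.~3]{sekar} with different costs.\footnote{The flow with uncertainty in Table~I of the arXiv version of~\cite{sekar} is not an equilibrium as printed. With their mass of $1/20$ on $(e_4,e_3)$, the uncertain users perceive a cost of $13/3$ there and $23/6$ on $e_1$. The present example confirms the conclusion drawn in~\cite{sekar}.} Edge $e_1$ joins $s$ to $t$, edges $e_2,e_4$ join $s$ to a node $i$, and edges $e_3,e_5$ join $i$ to $t$. A mass of $52$ has factor $1$, and a mass of $6$ has factor $2$.

Let $\vy$ send $34$ along $e_1$, $5$ along $(e_2,e_3)$, and $19$ along $(e_2,e_5)$. In $\vx$, let the certain users send $32$ along $e_1$ and $20$ along $(e_2,e_5)$, and let all uncertain users take $(e_4,e_3)$.

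\begin{table}[h]
\centering
\caption{Edge data for the negative example.}
\label{tab:example}
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & $e_1$ & $e_2$ & $e_3$ & $e_4$ & $e_5$\\
\hline\hline
$(a_e,b_e)$ & $(1,28)$ & $(1,0)$ & $(2,28)$ & $(0,40)$ & $(2,0)$\\
\hline
$y_e$ & 34 & 24 & 5 & 0 & 19\\
$a_ey_e+b_e$ & 62 & 24 & 38 & 40 & 38\\
\hline
$x_e$ & 32 & 20 & 6 & 6 & 20\\
$a_ex_e+b_e$ & 60 & 20 & 40 & 40 & 40\\
$2a_ex_e+b_e$ & 92 & 40 & 52 & 40 & 80\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:example} shows that both flows are equilibria. Every path used in $\vy$ has the minimum cost $62$, and in $\vx$ the two types attain their minimum perceived costs $60$ and $92$. However,
\[
\SC(\vx)=52\cdot60+6\cdot80=3600>3596=58\cdot62=\SC(\vy).
\]
The only aligned exchange involving $e_5$ replaces $e_1$ by $(e_4,e_5)$. The latter path has no private edge. Although the flow rises on both of its edges, no user takes it in $\vx$, so the equilibrium conditions do not supply the left half of~\eqref{eq:two}.

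\section{Conclusions}
\label{sec:conclusion}
Both comparison theorems of~\cite{sekar} reduce to the pair of incentive constraints~\eqref{eq:two}. A common factor makes these constraints hold for the whole difference of the equilibria. Private edges make them hold for each cycle of that difference, with the factor of a type that uses the corresponding path. The argument gives no overall sign for populations that mix over- and under-estimation, since different cycles may then contribute in opposite directions.

\appendix

\subsection{Proof of Lemma~\ref{lem:sign}}
\label{app:sign}
Put $X=\sum_ea_ex_ez_e$, $Y=\sum_ea_ey_ez_e$, and $B=\sum_eb_ez_e$. Then $D(\vz)=X+Y+B$, and~\eqref{eq:two} reads
\begin{equation}
rX\le-B\le Y .
\label{eq:chain}
\end{equation}
If $a_ez_e=0$ for all $e$, then $X=Y=0$, so $B=0$ and $D(\vz)=0$. Otherwise, alignment gives $Y<X$, and hence $rX<X$.
\begin{itemize}
\item If $1\le r\le2$, this forces $X<0$, so $D(\vz)<2X+B\le rX+B\le0$.
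\item If $0\le r\le1$, it forces $X>0$, so $D(\vz)>Y+B\ge0$.\hfill$\blacksquare$
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
Discard the edges that lie on no $s$--$t$ path, as they carry no flow.

\emph{Orientation.} No two $s$--$t$ paths $p\ne q$ traverse an edge in opposite directions. This fact is due to Milchtaich~\cite{milchtaich}, and it can be seen directly. Follow $q$ until it first leaves $p$ and then first returns to $p$, and finish along $p$. The result is an $s$--$t$ path other than $p$. Its private edge lies in $p\cup q$, so it must be $q$. Thus $p$ and $q$ share only an initial and a final segment. We may therefore orient the edges so that all $s$--$t$ paths are directed.

\emph{Cycles.} Since $\vx$ and $\vy$ carry the same total mass, $\vx-\vy$ is a circulation, meaning that it is conserved at every node. Reversing the edges on which it is negative makes it nonnegative. Follow positive edges until a node repeats, subtract from the resulting cycle its smallest value, and continue until nothing is left. Each round eliminates an edge. After undoing the reversals, we have written $\vx-\vy$ as a nonnegative combination of aligned circulations $\vz$, each equal to $\pm1$ on a simple cycle $K$ and to $0$ elsewhere.

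\emph{Paths.} Fix such a $\vz$ and $K$. Take an $s$--$t$ path containing an edge of $K$, and let $u\ne v$ be its first and last nodes on $K$. Replacing its $u$--$v$ segment by each of the two $u$--$v$ arcs of $K$ gives distinct $s$--$t$ paths $p$ and $q$. The circulation $\one_p-\one_q$ is also $\pm1$ on $K$ and $0$ elsewhere. A circulation on a cycle is determined by its value on one edge, so $\vz=\one_p-\one_q$ after interchanging $p$ and $q$ if necessary.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:poly}}
\label{app:poly}
By the mean value theorem, \eqref{eq:diff} holds with
\[
\textstyle D(\vz)=\sum_e\big((d+1)a_e\xi_e^d+b_e\big)z_e,
\]
where $\xi_e$ lies strictly between $x_e$ and $y_e$ when these differ, and $\xi_e=x_e$ otherwise. Replace $a_ex_e$ and $a_ey_e$ by $a_ex_e^d$ and $a_ey_e^d$ in~\eqref{eq:vi}, in~\eqref{eq:two}, and in the definitions of $X$ and $Y$. The proofs of the two theorems are then unchanged, so only Lemma~\ref{lem:sign} needs to be checked.

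Inequality~\eqref{eq:chain} still holds, and the case in which all $a_ez_e$ vanish is as before. Otherwise, alignment gives $rX\le Y<X$ and
\[
(d+1)Y+B<D(\vz)<(d+1)X+B .
\]
If $1\le r\le d+1$, then $X<0$, so $D(\vz)<rX+B\le0$. If $0\le r\le1$, then $X>0$ and $Y\ge rX\ge0$, so $D(\vz)>Y+B\ge0$.\hfill$\blacksquare$

\end{document}
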